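# A sharp formula for the stochastic regret of online aggregation, and a batch to online conversion

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster aggregates $K$ experts for $T$ steps while an adversary picks the conditional law of each observation in a family $\mathcal P$. We assume that $\mathcal P$ is dominated and that the risks are convex and equicontinuous on a compact convex set. The losses may be unbounded and non-convex. We define a function $\Phi$ by a one-step information problem and prove that the minimax stochastic regret against any given expert, at confidence $1-\delta$, is at most $T\Phi(\log K/T,\log(1/\delta)/T)$. For Lipschitz risks in finite dimension, this is optimal up to a factor $1+\varepsilon$ and an additive constant once $K$ and $1/\delta$ exceed a suitable power of $T$.

We deduce a necessary and sufficient condition for fast rates, with exact constants. We also show that oracle inequalities for iid aggregation convert into stochastic regret bounds for dependent data with the same constants. For the square loss and conditional densities with second moment at most $s^2$, the sharp bound is $2s^2(\sqrt{\log K}+\sqrt{\log(1/\delta)})^2$.

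**Keywords** Stochastic regret, expert aggregation, mixability, heavy-tailed time series.

## 1 Introduction

In Stochastic Online Aggregation (SOA), a forecaster combines the predictions $u_t^1,\dots,u_t^K$ of $K$ experts into a prediction $x_t$. It is charged the risk $L(P_t,x_t)$, where $P_t$ is the conditional law of the next observation $y_t$. It sees $y_t$ but never $P_t$. Its stochastic regret against expert $i$ is
$$R_T(i)=\sum_{t=1}^T\big(L(P_t,x_t)-L(P_t,u_t^i)\big).$$
This criterion requires neither stationarity nor mixing, which makes it suitable for time series.

Wintenberger (2021) proved that Bernstein Online Aggregation (BOA) has regret $O(\log(K\log T)+\log(1/\delta))$ with probability $1-\delta$ when the gradients are bounded and the losses are stochastically exp-concave. The main step, called a "batch to online" conversion, bounds the unobserved risks by an observed surrogate. That analysis gives a sufficient condition for fast rates, and it suggests three questions:

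1. Which condition on the loss and the conditional laws is necessary?
2. What is the best possible bound, whether or not the rate is fast?
3. Does a guarantee for iid samples by itself imply a guarantee for time series?

We answer them with one formula.

**Related works.** For individual sequences, Vovk (1998) proved that regret $a\log K$ is achievable exactly when the loss is $1/a$-mixable. Sharp constants for particular losses are due to Cesa-Bianchi et al. (1997) and Haussler et al. (1998). Their lower bounds, like ours, draw the experts at random. Abernethy et al. (2009) and Rakhlin et al. (2011) express minimax regrets as suprema over $T$-step processes. Bilodeau et al. (2023) study expected regret when the conditional laws lie in a convex set.

Stochastic mixability and its variants are sufficient for fast aggregation in expectation (Juditsky et al., 2008; Audibert, 2009; van Erven et al., 2015). Bounds in probability require other algorithms (Audibert, 2007; Lecué and Rigollet, 2014; Wintenberger, 2017; van der Hoeven et al., 2023). Shibukawa and Ito (2026) and Zhang et al. (2026) obtain rates for specific heavy-tailed models.

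The closest general theory is that of the information ratio (Russo and Van Roy, 2016) and exploration by optimisation (Lattimore and Szepesvári, 2020; Lattimore and György, 2021). Foster et al. (2022) gave a high-probability version, whose upper and lower bounds differ by factors that include $\log K$. From this work we take the idea of choosing the prediction and the weight update together by minimax duality. Our lower bound borrows list decoding and a change of channel from the sphere-packing bound (Shannon et al., 1967; Haroutunian, 1968). To our knowledge, matching leading constants were not known for general losses and families $\mathcal P$.

**Our contributions.** We work with a dominated family $\mathcal P$ and convex equicontinuous risks on a compact convex set. Confidence statements concern one arbitrary expert at a time.

- Theorem 3 bounds the minimax stochastic regret by $T\Phi(\log K/T,\log(1/\delta)/T)$ for all $T$, $K$ and $\delta$.
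- Theorem 6 gives the matching lower bound. For Lipschitz risks in finite dimension, it loses a factor $1-\varepsilon$ and an additive constant when $K$ and $1/\delta$ are polynomially large in $T$. The hard instances have independent observations, so dependence costs nothing at leading order.
- Theorem 7 converts iid oracle inequalities into stochastic regret bounds and preserves their constants.
- Corollary 8 identifies all pairs $(a,b)$ for which regret $a\log K+b\log(1/\delta)$ is achievable. For Dirac masses the criterion is Vovk's mixability.

Section 5 applies these results to stochastically exp-concave losses and to forecasts of means and volatilities. The general algorithm solves a possibly infinite-dimensional convex program at each step, and we make no claim about its running time.

## 2 Preliminaries and assumptions

Observations take values in a measurable space $\mathcal Y$ and predictions in a set $\mathcal K$. We fix a measurable loss $\ell$ and a family $\mathcal P$ of laws on $\mathcal Y$ for which the risk $L(P,x)=\mathbb E_P[\ell(x,y)]$ is finite. The family need not be convex.

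**Definition 1.** An *environment* consists of a filtration $(\mathcal F_t)$, adapted observations $y_t$ and $\mathcal F_{t-1}$-measurable advice $u_t^1,\dots,u_t^K\in\mathcal K$. The law $P_t$ of $y_t$ given $\mathcal F_{t-1}$ must belong to $\mathcal P$ almost surely. A *forecaster* chooses $x_t\in\mathcal K$ as a measurable function of the past observations and of the advice up to time $t$.

The *minimax stochastic regret* $\mathcal R(T,K,\delta)$ is the infimum of the numbers $R\ge0$ for which some forecaster satisfies
$$\mathbb P\big(\exists t\le T:\ R_t(i)>R\big)\le\delta$$
for every environment and every $i\le K$. Throughout, $K\ge2$ and $0<\delta<1$.

We use two assumptions.

**(A1)** The $\sigma$-algebra of $\mathcal Y$ is countably generated, and all $P\in\mathcal P$ are absolutely continuous with respect to one probability measure $\mu$.

**(A2)** The set $\mathcal K$ is a compact convex subset of a normed space. The functions $L(P,\cdot)$, $P\in\mathcal P$, are convex and equicontinuous.

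Assumption (A1) covers all families with Lebesgue densities and all families on a countable set. Under (A2), $\mathcal K$ has a finite diameter $B$ for the pseudo-metric $\sup_P|L(P,x)-L(P,x')|$. We exclude the trivial case $B=0$. We write $N(\gamma)<\infty$ for the smallest size of a $\gamma$-net in this pseudo-metric.

**Remark 1.** Replacing $\delta$ by $\delta/K$ makes our upper bounds simultaneous over the experts. Our lower bounds apply to the simultaneous requirement as they stand.

The following one-step experiments govern the regret.

**Definition 2.** A *witness* is a random variable $\theta$ with finitely many values. Each value carries a label $s_\theta$, a prediction $u_\theta\in\mathcal K$, a law $P_\theta\in\mathcal P$ and an arbitrary law $Q_\theta$ with $KL(Q_\theta,P_\theta)<\infty$. Put $S=s_\theta$ and $U=u_\theta$, and draw $Y\sim Q_\theta$ given $\theta$. The *gain*, *information* and *divergence* of the witness are
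$$G=\mathbb E\min_{x\in\mathcal K}\mathbb E\big[L(P_\theta,x)-L(P_\theta,U)\mid S\big],\qquad I=I(U;Y\mid S),\qquad D=\mathbb E\,KL(Q_\theta,P_\theta),$$
where $I(U;Y\mid S)$ is the conditional mutual information. The *information profile* is
$$\Phi(r,h)=\sup\{G:\ I\le r,\ D\le h\},\qquad r,h\ge0.$$

The gain is the advantage of the advice $U$ over a forecaster who knows only $S$. It is computed under the true laws $P_\theta$. The observations behave as if they came from $Q_\theta$, a deviation that costs $D$ per step in log-probability. They then reveal $I$ nats per step about the advice.

**Proposition 1.** Under (A2), $\Phi$ is concave and non-decreasing in each argument, and $0\le\Phi\le B$.

*Proof.* Mix two witnesses and record in $S$ which one was drawn. The resulting triple $(G,I,D)$ is the corresponding convex combination, which proves concavity. Monotonicity and $G\le B$ are immediate. A constant witness with $Q_\theta=P_\theta$ and $u_\theta$ minimizing $L(P_\theta,\cdot)$ has $G=I=D=0$. ∎

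For $a,b>0$ and $c\ge0$, we consider the *information mixability* condition:

**(IM)** Every witness satisfies $G\le aI+bD+c$.

## 3 Tilted Posterior Aggregation achieves the information profile

### 3.1 A one-step inequality

Let $\Delta_K$ denote the probability simplex.

**Proposition 2.** Assume (A1), (A2) and (IM). For every $\pi\in\Delta_K$ with positive entries and all $u_1,\dots,u_K\in\mathcal K$, there exist $x\in\mathcal K$ and a measurable $q:\mathcal Y\to\Delta_K$ such that
$$L(P,x)-L(P,u_i)+b\log\mathbb E_P\Big[\big(\pi_i/q_i(y)\big)^{a/b}\Big]\le c,\qquad i\le K,\ P\in\mathcal P.\tag{1}$$

*Proof.* Put $\rho=a/b$ and call the left side $F_{i,P}(x,q)$. Let $\mathcal Q$ be the set of $\Delta_K$-valued elements of $L^2(\mu;\mathbb R^K)$. For $0<\varepsilon<1$, let $\mathcal Q_\varepsilon=\{q\in\mathcal Q:q\ge\varepsilon\pi\}$. Both sets are convex and weakly compact.

The map $q\mapsto\log\mathbb E_P\exp(-\rho\log q_i)$ is convex, because $-\log$ is convex and $f\mapsto\log\mathbb E_Pe^f$ is convex and increasing. It is lower semicontinuous in norm by Fatou's lemma, hence also weakly. It is finite on $\mathcal Q_\varepsilon$.

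We use the minimax theorem of Fan (1953). It allows the exchange of $\min$ and $\sup$ for a real function that is convex and lower semicontinuous on a compact convex set in its first argument, and concave on a convex set in its second. Thus
$$\min_{\mathcal K\times\mathcal Q_\varepsilon}\ \sup_{i,P}F_{i,P}=\sup_\theta\ \min_{\mathcal K\times\mathcal Q_\varepsilon}\mathbb E\,F_{i_\theta,P_\theta},\tag{2}$$
where $\theta=(i_\theta,P_\theta)$ ranges over finitely supported random pairs.

Fix such a $\theta$. Let $q^*$ minimize over $\mathcal Q_\varepsilon$ the function
$$V(q)=\mathbb E\log\mathbb E_{P_\theta}\big[(\pi_{i_\theta}/q_{i_\theta})^\rho\big].$$
Define a witness with constant $S$ by $u_\theta=u_{i_\theta}$ and $dQ_\theta/dP_\theta\propto(q^*_{i_\theta})^{-\rho}$. Computing $KL(Q_\theta,P_\theta)$ from this density gives
$$V(q^*)=\rho\,\mathbb E\log\frac{\pi_{i_\theta}}{q^*_{i_\theta}(Y)}-D.\tag{3}$$

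Let $p(Y)$ be the posterior law of $i_\theta$ given $Y$, and put $q'=(1-\varepsilon)p+\varepsilon\pi\in\mathcal Q_\varepsilon$. The derivative of $V$ at $q^*$ in the direction $q'-q^*$ is non-negative. This says that $\mathbb E[q'_{i_\theta}(Y)/q^*_{i_\theta}(Y)]\le1$. By Jensen's inequality,
$$\mathbb E\log q^*_{i_\theta}(Y)\ge\mathbb E\log q'_{i_\theta}(Y)\ge\log(1-\varepsilon)+\mathbb E\log p_{i_\theta}(Y).$$
Since $U$ is a function of $i_\theta$, we also have
$$\mathbb E\log\frac{p_{i_\theta}(Y)}{\pi_{i_\theta}}=I(i_\theta;Y)+KL(\mathrm{law}(i_\theta),\pi)\ge I.$$
Inserting these bounds in (3) gives $bV(q^*)\le-aI-bD-a\log(1-\varepsilon)$.

The inner minimum on the right of (2) equals $G+bV(q^*)$. By (IM), it is at most $c-a\log(1-\varepsilon)$. The sets
$$\Big\{(x,q)\in\mathcal K\times\mathcal Q:\ \sup_{i,P}F_{i,P}(x,q)\le c-a\log(1-\varepsilon)\Big\}$$
are therefore non-empty, compact and nested. Any point of their intersection satisfies (1). ∎

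### 3.2 The algorithm in the SOA problem

> **Algorithm 1: Tilted Posterior Aggregation (TPA)**
>
> **Parameters:** $a,b>0$ and $c\ge0$.
>
> **Initialization:** positive weights $\pi_1\in\Delta_K$.
>
> **For each step $t\ge1$:** find a solution $(x_t,q_t)$ of (1) for the weights $\pi_t$ and the advice $u_t^1,\dots,u_t^K$.
>
> **Predict:** $x_t$.
>
> **Recursion:** observe $y_t$ and set $\pi_{t+1}=q_t(y_t)$.

Appendix A shows that the solutions can be chosen measurably.

**Theorem 3.** Assume (A1) and (A2). Under (IM), for every environment, every $i$ and every $\delta$, TPA satisfies with probability at least $1-\delta$
$$R_t(i)\le a\log(1/\pi_{1,i})+b\log(1/\delta)+ct\qquad\text{for all }t\ge1.\tag{4}$$
Moreover, (A1) and (A2) alone imply, for all $T$, $K$ and $\delta$,
$$\mathcal R(T,K,\delta)\le T\,\Phi\Big(\frac{\log K}T,\frac{\log(1/\delta)}T\Big).\tag{5}$$

*Proof.* By (1) with $P=P_t$, the weights remain positive almost surely, and
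$$M_t=\exp\Big(\frac{R_t(i)-ct}b\Big)\Big(\frac{\pi_{1,i}}{\pi_{t+1,i}}\Big)^{a/b}$$
is a non-negative supermartingale with $M_0=1$. Ville's inequality gives $\sup_tM_t\le1/\delta$ with probability at least $1-\delta$. Since $\pi_{t+1,i}\le1$, this proves (4).

For (5), let $(a,b)\ge0$ be a supergradient of $\Phi$ at the interior point $(r,h)=(\log K,\log(1/\delta))/T$. Put $c=\Phi(r,h)-ar-bh$, so that $c\ge\Phi(0,0)\ge0$. Every witness has $G\le\Phi(I,D)\le aI+bD+c$. Apply (4) with uniform weights and parameters $(a+\varepsilon,b+\varepsilon,c)$, and let $\varepsilon\to0$. ∎

The proof of (4) uses only (1). It therefore needs neither (A1) nor (A2) when a measurable solution of (1) is given explicitly.

## 4 The information profile is optimal

### 4.1 Aggregation as list decoding

Fix a witness and put
$$g(s,u,x)=\mathbb E\big[L(P_\theta,x)-L(P_\theta,u)\mid S=s,\,U=u\big]\in[-B,B].$$
Let $Z=(S,U^1,\dots,U^K)$, where, given $S$, the $U^j$ are independent draws from the law of $U$ given $S$. The next lemma shows that a prediction rule can improve on $G$ against only a few of these experts, however large $K$ is.

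**Lemma 4.** Let $X$ be any $\mathcal K$-valued random variable defined jointly with $Z$, and let $\gamma>0$. The list
$$\mathcal L(X)=\{j:\ \mathbb E\,g(S,U^j,X)<G-2\gamma\}$$
has at most $2B^2\gamma^{-2}\log N(\gamma)$ elements.

*Proof.* Suppose that the list has $m\ge1$ elements, and let $\mathcal N$ be a minimal $\gamma$-net. Then
$$\frac1m\sum_{j\in\mathcal L(X)}g(S,U^j,X)\ge\min_{x\in\mathcal N}\frac1m\sum_{j\in\mathcal L(X)}g(S,U^j,x)-\gamma.$$
Given $S$, each average on the right involves $m$ independent variables in $[-B,B]$. Its mean is at least $\min_x\mathbb E[g(S,U,x)\mid S]$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables yield
$$G-2\gamma>G-B\sqrt{2\log N(\gamma)/m}-\gamma,$$
which gives the claim. ∎

We now hide one good expert. Draw $J$ uniformly in $\{1,\dots,K\}$. Independently, draw iid copies $(\theta_t,y_t)_{t\le n}$ of $(\theta,Y)$. Set $S_t=s_{\theta_t}$ and $U_t^J=u_{\theta_t}$, and draw the other $U_t^j$ independently from the law of $U$ given $S=S_t$. Whatever the value of $J$, the vectors $Z_t=(S_t,U_t^1,\dots,U_t^K)$ are iid copies of $Z$.

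Call this law $\mathbb Q$. Let $\mathbb P$ be the same construction with $y_t\sim P_{\theta_t}$. Define
$$\iota_t=\log\frac{d\,\mathrm{law}(Y\mid S=S_t,U=U_t^J)}{d\,\mathrm{law}(Y\mid S=S_t)}(y_t),\qquad\lambda_t=\log\frac{dQ_{\theta_t}}{dP_{\theta_t}}(y_t),$$
with partial sums $H_t$ and $\Lambda_t$. Under $\mathbb Q$, the pairs $(\iota_t,\lambda_t)$ are iid with mean $(I,D)$, and $\mathbb Ee^{-\iota_t}\le1$, $\mathbb Ee^{-\lambda_t}\le1$. The density of $\mathbb Q$ with respect to $\mathbb P$ up to time $t$ is $e^{\Lambda_t}$.

**Lemma 5.** Let $\mathcal L$ be a list of at most $m$ indices computed from $(Z_t,y_t)_{t\le n}$. Then, for every real $v$,
$$\mathbb Q(J\in\mathcal L,\ H_n\le v)\le me^v/K.$$

*Proof.* Let $\mathbb Q_0$ be the law under which the pairs $(Z_t,y_t)$ are iid and, given $Z_t$, the observation follows $\mathrm{law}(Y\mid S=S_t)$. Given $J=j$, the data have density $e^{H_n}$ with respect to $\mathbb Q_0$. The probability is thus at most $K^{-1}e^v\sum_j\mathbb Q_0(j\in\mathcal L)\le me^v/K$. ∎

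### 4.2 The minimax stochastic regret

**Theorem 6.** For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property. Assume (A1) and (A2). Let $T\ge2$ and $\gamma\ge B/T$, and suppose that
$$\log K\ge C_\varepsilon\log\big(T\log(eN(\gamma))\big),\qquad\log(1/\delta)\ge C_\varepsilon\log T.$$
Then, with $r=\log K/T$ and $h=\log(1/\delta)/T$,
$$(1-\varepsilon)\,T\Phi(r,h)-C_\varepsilon\gamma T\ \le\ \mathcal R(T,K,\delta)\ \le\ T\Phi(r,h).$$
The lower bound holds even if the environments are restricted to deterministic advice and independent observations.

For uniformly Lipschitz risks in finite dimension, take $\gamma=B/T$. Then $\log N(\gamma)=O(\log T)$, and the additive term is the constant $C_\varepsilon B$.

Under (A1) and (A2) alone, we may let $T\to\infty$, then $\gamma\to0$, then $\varepsilon\to0$. As the concave function $\Phi$ is continuous on the open quadrant, this gives
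$$\lim_{T\to\infty}\frac1T\,\mathcal R\big(T,\lceil e^{rT}\rceil,e^{-hT}\big)=\Phi(r,h),\qquad r,h>0.\tag{6}$$

*Proof of Theorem 6.* The upper bound is (5). It suffices to prove the lower bound with the factor $1-10\varepsilon$, for $\varepsilon<1/10$. Put
$$k=\log K,\qquad l=\log(1/\delta),\qquad\eta=\varepsilon^3,\qquad n=\lfloor(1-5\varepsilon)T\rfloor.$$
If $T\le C_\varepsilon$, the claimed bound is non-positive. Otherwise, for $C_\varepsilon$ large enough, the hypotheses imply
$$\frac4{\eta T}\le\varepsilon,\quad\frac4\eta\log T\le\varepsilon\min(k,l),\quad2T^3\log N(\gamma)\,e^{8/\eta-2\varepsilon k}\le\varepsilon,\quad(2T+1)e^{8/\eta}<e^{\varepsilon l}.\tag{7}$$
In particular $\eta k\ge2$ and $\eta l\ge2$. Fix a forecaster and a witness with $TI\le k$, $TD\le l$ and $G\ge0$. Run the construction of Section 4.1 with advice $u_t^j=U_t^j$.

*Step 1: removing large increments.* The function $\phi(z)=z-1+e^{-z}$ is non-negative. It satisfies $\phi(z)\ge z/2$ for $z\ge2$, and $z^2\le(2+z_+)\phi(z)$ for all $z$. Under $\mathbb Q$ we have $\mathbb E\phi(\iota_t)\le I$ and $\mathbb E\phi(\lambda_t)\le D$.

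Call step $t$ *bad* if $\iota_t>\eta k$ or $\lambda_t>\eta l$. By Markov's inequality, this has probability $p\le4/(\eta T)\le\varepsilon$. Let $\mathbb Q'$ be $\mathbb Q$ conditioned on the absence of bad steps, with expectation $\mathbb E'$. Under $\mathbb Q'$ the steps are still iid given $J$, and
$$d\mathbb Q'/d\mathbb Q\le(1-p)^{-n}\le e^{8/\eta}.\tag{8}$$

Jensen's inequality gives $\mathbb E[-\lambda_t\mid\text{bad}]\le\log(1/p)$ when $p>0$. Hence $\mathbb E'\lambda_t\le(D+p\log(1/p))/(1-p)$. Since $n/(1-p)\le(1-4\varepsilon)T$, we obtain for $t\le n$
$$\mathbb E'\Lambda_t\le(1-4\varepsilon)\Big(l+\frac4\eta\log T\Big)\le(1-3\varepsilon)l,\qquad n\,\mathbb E'\lambda_1^2\le(2+\eta l)TD\le2\eta l^2.$$
The same bounds hold for $H_t$ and $\iota_1$, with $k$ in place of $l$. Kolmogorov's maximal inequality gives
$$\mathbb Q'\Big(\max_{t\le n}\Lambda_t>(1-2\varepsilon)l\Big)\le2\varepsilon,\qquad\mathbb Q'\big(H_n>(1-2\varepsilon)k\big)\le2\varepsilon.\tag{9}$$

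*Step 2: the forecaster does not find $J$.* Write $x_t=f_t(Z_t)$, where the map $f_t$ is determined by $(Z_s,y_s)_{s<t}$. For each value of $f_t$, let $\mathcal L_t$ be the list of Lemma 4 for $X=f_t(Z)$. The union of these lists has at most $2T^3\log N(\gamma)$ elements. Lemma 5 with $v=(1-2\varepsilon)k$, together with (7)–(9), gives
$$\mathbb Q'\Big(J\in\bigcup_{t\le n}\mathcal L_t\Big)\le3\varepsilon.$$

Let $\tau$ be the first $t\ge0$ such that $t=n$, or $\Lambda_t>(1-2\varepsilon)l$, or $J\in\mathcal L_{t+1}$. It is a stopping time for $\mathcal G_t=\sigma(J,(Z_s,\theta_s,y_s)_{s\le t})$, and $\mathbb Q'(\tau=n)\ge1-5\varepsilon$.

*Step 3: the regret at time $\tau$.* On $\{t\le\tau\}$ we have $J\notin\mathcal L_t$. The conditional mean of the $t$-th regret increment given $\mathcal G_{t-1}$ is then at least $G-2\gamma$ under $\mathbb Q$. Under $\mathbb Q'$ it is at least $G-2\gamma-2Bp$, because the two laws of one step are at total variation distance $p$. Therefore
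$$\mathbb E'R_\tau(J)\ge(1-5\varepsilon)nG-2\gamma T-8B/\eta\ge R^*+B,$$
where
$$R^*=(1-10\varepsilon)TG-2\gamma T-(2+8/\eta)B.$$
A variable with values in $[-TB,TB]$ exceeds its mean minus $B$ with probability at least $1/(2T+1)$. Thus $\mathbb Q'(R_\tau(J)>R^*)\ge1/(2T+1)$.

*Step 4: returning to the true laws.* Under $\mathbb Q'$ we have $\Lambda_\tau\le(1-2\varepsilon)l+\eta l\le(1-\varepsilon)l$ almost surely. The event
$$A=\{R_\tau(J)>R^*,\ \Lambda_\tau\le(1-\varepsilon)l\}$$
belongs to $\mathcal G_\tau$. By (8) and (7),
$$\mathbb P(A)\ge e^{-(1-\varepsilon)l}\,\mathbb Q(A)\ge\frac{e^{-(1-\varepsilon)l-8/\eta}}{2T+1}>\delta.$$

Some value of $(J,(Z_t,\theta_t)_{t\le n})$ gives $A$ a conditional probability greater than $\delta$. Given that value, the advice is deterministic and the observations are independent with laws in $\mathcal P$. Hence $\mathcal R(T,K,\delta)\ge R^*$. Take the supremum over witnesses and use $B\le\gamma T$. ∎

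### 4.3 A batch to online conversion

A *batch problem* consists of a known covariate law on a finite set and known functions $f_1,\dots,f_K$ from that set to $\mathcal K$. Given the covariate $\zeta$, the response has an unknown law $P_\zeta\in\mathcal P$. From $n$ iid pairs, an estimator builds a $\mathcal K$-valued function $\hat f$. Its excess risk is
$$\mathbb E_\zeta L(P_\zeta,\hat f(\zeta))-\min_i\mathbb E_\zeta L(P_\zeta,f_i(\zeta)).$$
Let $\mathcal B(n,K,\delta)$ be the infimum of the numbers $\beta$ such that every batch problem has an estimator whose excess risk exceeds $\beta$ with probability at most $\delta$, for all choices of $(P_\zeta)$.

**Theorem 7.** Assume (A1) and (A2). Let $\varphi$ be continuous on $(0,\infty)^2$ and let $\epsilon_n\to0$. Suppose that, for all $n$, $K$ and $\delta$,
$$\mathcal B(n,K,\delta)\le\varphi\Big(\frac{\log K}n,\frac{\log(1/\delta)}n\Big)+\epsilon_n.$$
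Then $\Phi\le\varphi$ on $(0,\infty)^2$. Consequently, for all $T$, $K$ and $\delta$,
$$\mathcal R(T,K,\delta)\le T\varphi\Big(\frac{\log K}T,\frac{\log(1/\delta)}T\Big).$$

*Proof.* Fix $r,h,\gamma>0$ and a witness with $I<r'<r$ and $D<h'<h$. Put $K=\lceil e^{nr}\rceil$. We show that $\mathcal B(n,K,e^{-nh})\ge G-3\gamma$ for large $n$.

Take the covariate $\zeta=(Z,W)$, where $W$ is independent of $Z$ and uniform on $\{1,\dots,n^3\}$. Let $f_j(\zeta)=U^j$. Draw $J$ uniformly. Then, independently for each covariate value $\zeta=(s,u^1,\dots,u^K,w)$, draw $\theta_\zeta$ from the law of $\theta$ given $S=s$ and $U=u^J$. The true conditional laws are $P_{\theta_\zeta}$.

First generate the responses from $Q_{\theta_\zeta}$. With probability at least $1-1/n$, the sampled $W_1,\dots,W_n$ are distinct. Given any such values, $J$ and $(Z_t,\theta_{\zeta_t},y_t)_{t\le n}$ have the law $\mathbb Q$ of Section 4.1.

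For an estimator $\hat f$, Lemma 4 with $X=\hat f(Z,W)$ gives a list whose size is bounded independently of $n$. By the law of large numbers, $H_n\le nr'$ with probability tending to one. Lemma 5 then shows that, with probability tending to one,
$$\mathbb E_\zeta\,g(S,U^J,\hat f(\zeta))\ge G-2\gamma.\tag{10}$$

Condition on $J$, the sample and the sampled entries $\theta_{\zeta_t}$. The other entries remain independent with their original laws, and each covariate value has mass at most $n^{-3}$. The true risk difference between $\hat f$ and $f_J$ therefore has conditional mean within $2B/n^2$ of the left side of (10). Its conditional variance is at most $B^2/n^3$. By Chebyshev's inequality, the excess risk exceeds $G-3\gamma$ with probability tending to one.

We also have $\Lambda_n\le nh'$ with probability tending to one. Changing the law of the responses back to $P_{\theta_\zeta}$, the excess risk exceeds $G-3\gamma$ with probability at least $(1-o(1))e^{-nh'}>e^{-nh}$. All the estimates are uniform over estimators. Fixing a suitable value of $(\theta_\zeta)$ proves the claim.

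It follows that $G\le\varphi(r,h)$ whenever $I<r$ and $D<h$. Continuity of $\Phi$ gives $\Phi\le\varphi$, and (5) concludes. ∎

The hypothesis concerns only a final estimator, which may use the whole iid sample in any way. The conclusion holds for adaptive environments, and the remainder $\epsilon_n$ has disappeared.

### 4.4 The exact condition for fast rates

**Corollary 8.** Assume (A1) and (A2), and let $a,b>0$. The following statements are equivalent.

1. Every witness satisfies $G\le aI+bD$.
2. Inequality (1) with $c=0$ has a solution for every $K$, all positive weights and all advice.
3. For every $K$ and all positive weights $\pi_1$, one forecaster satisfies (4) with $c=0$ for every environment, $i$ and $\delta$.
4. $\mathcal R(T,K,\delta)\le a\log K+b\log(1/\delta)+o(T)$, uniformly in $K$ and $\delta$.

*Proof.* Proposition 2 gives $1\Rightarrow2$. The proof of Theorem 3 gives $2\Rightarrow3$, and uniform weights give $3\Rightarrow4$. By (6), statement 4 implies $\Phi(r,h)\le ar+bh$ for all $r,h>0$, which gives statement 1. ∎

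## 5 Examples

By Jensen's inequality, a bound $G\le\psi(I,D)$ with $\psi$ concave need only be checked for witnesses with constant $S$. We do so below.

We write $p_u$ and $q_u$ for the densities of the mixtures $\mathbb E[P_\theta\mid U=u]$ and $\mathbb E[Q_\theta\mid U=u]$, and put $\bar q=\mathbb Eq_U$. The definition of $I$ and the joint convexity of $KL$ give
$$I=\mathbb E\,KL(q_U,\bar q),\qquad D\ge\mathbb E\,KL(q_U,p_U).\tag{11}$$

### 5.1 Individual sequences and the absolute loss

Let $\mathcal P$ consist of the Dirac masses on a countable set. With $c=0$, inequality (1) reads $q_i(y)\ge\pi_ie^{(\ell(x,y)-\ell(u_i,y))/a}$. Such a $q$ exists if and only if
$$\sum_i\pi_ie^{-\ell(u_i,y)/a}\le e^{-\ell(x,y)/a}\qquad\text{for all }y.$$
Thus, under (A2), Corollary 8 recovers the mixability criterion of Vovk (1998).

The formula also gives sharp slow rates.

**Proposition 9.** Let $\mathcal K=[0,1]$ and $\ell(x,y)=|x-y|$, and let $\mathcal P$ be the family of Bernoulli laws. Then $\Phi(r,h)\le\sqrt{r/2}+\sqrt{h/2}$, and the ratio of the two sides tends to one as $(r,h)\to0$.

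*Proof.* Let $m_\theta$ be the mean of $P_\theta$. The choice $x=\mathbb EU$ gives
$$G\le2\operatorname{Cov}(m_\theta,U)=2\operatorname{Cov}(m_\theta-\mathbb E[Y\mid\theta],U)+2\operatorname{Cov}(\mathbb E[Y\mid U],U).$$
Since $\operatorname{Var}U\le1/4$, the Cauchy–Schwarz and Pinsker inequalities bound this by $\sqrt{D/2}+\sqrt{I/2}$.

Conversely, let $\theta$ be a uniform sign and $U=(1+\theta)/2$. Give $P_\theta$ the mean $1/2+\theta m$ and $Q_\theta$ the mean $1/2+\theta m'$. Then $G=m$, while $I\sim2m'^2$ and $D\sim2(m-m')^2$ as $m,m'\to0$. ∎

### 5.2 Stochastic exp-concavity without tail assumptions

Let $\mathcal K\subset\mathbb R^d$ be convex, and let $\ell$ be differentiable in $x$ with $\nabla L=\mathbb E_P\nabla\ell$. The stochastic exp-concavity condition of Wintenberger (2021) is, for some $\alpha>0$, all $P\in\mathcal P$ and all $x,u\in\mathcal K$,
$$L(P,x)-L(P,u)\le\mathbb E_P\big[\nabla\ell(x,y)^{\top}(x-u)\big]-\frac\alpha2\mathbb E_P\big[(\nabla\ell(x,y)^{\top}(x-u))^2\big].\tag{H2}$$
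Under (H2), inequality (1) has an explicit solution. Put $x=\sum_i\pi_iu_i$, $z_i=(x+u_i)/2$ and
$$W_i=\tfrac12\big(\nabla\ell(x,y)+\nabla\ell(z_i,y)\big)^{\top}(x-u_i),\qquad w_i=1+\frac\alpha2W_i+\frac{\alpha^2}8W_i^2,\qquad q_i=\frac{\pi_iw_i}{\sum_j\pi_jw_j}.$$
Midpoints are used in a similar way by van der Hoeven et al. (2023). The polynomial $w_i$ comes from Catoni (2012).

**Proposition 10.** Under (H2) alone, for every $i$, this version of TPA satisfies with probability at least $1-\delta$
$$R_t(i)\le\frac2\alpha\log(1/\pi_{1,i})+\frac4\alpha\log(1/\delta)\qquad\text{for all }t\ge1.$$

*Proof.* Let $A_i=\nabla\ell(x,y)^{\top}(x-u_i)$ and $\Gamma_i=L(P,x)-L(P,u_i)$. Add the instances of (H2) at $(x,z_i)$ and $(z_i,u_i)$. Separately, add those at $(x,z_i)$ and $(z_i,x)$. By convexity of the square, the two sums give
$$\Gamma_i\le\mathbb E_PW_i-\frac\alpha4\mathbb E_PW_i^2,\qquad\mathbb E_PW_i+\frac\alpha4\mathbb E_PW_i^2\le\mathbb E_PA_i.$$

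Since $\sum_i\pi_iA_i=0$, the second inequality gives $\mathbb E_P\sum_j\pi_jw_j\le1$. Since $(1+v+v^2/2)(1-v+v^2/2)\ge1$, the first gives $\mathbb E_P[1/w_i]\le1-\alpha\Gamma_i/2$. By the Cauchy–Schwarz inequality, $\mathbb E_P(\pi_i/q_i)^{1/2}\le e^{-\alpha\Gamma_i/4}$. This is (1) with $(a,b,c)=(2/\alpha,4/\alpha,0)$. ∎

The bound involves neither the size of the gradients nor $T$. On deterministic sequences, letting $\delta\to1$ gives $(2/\alpha)\log K$ for uniform weights.

The revised version of Wintenberger (2021) asks for one aggregation rule that is optimal in both deterministic and unbounded stochastic settings. Proposition 10 attains the order $\log K$ in both. Unlike BOA, it needs the value of $\alpha$ and $K+1$ gradients per step.

### 5.3 Mean prediction for heavy-tailed time series

Let $\mathcal P$ be the family of laws on $\mathbb R^d$ that have a density and satisfy $\mathbb E_P[yy^{\top}]\preceq s^2I_d$. Let $\mathcal K$ be the centered ball of radius $s$ and $\ell(x,y)=\|x-y\|^2$. The experts can be, for instance, ARMA predictors projected on $\mathcal K$.

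**Theorem 11.** With $w=2(\sqrt r+\sqrt h)^2$, we have
$$\frac{s^2w}{1+w}\le\Phi(r,h)\le s^2w.$$
The statements of Corollary 8 hold if and only if $1/a+1/b\le1/(2s^2)$. For every $i$, TPA tuned for $K$ and $\delta$ satisfies with probability at least $1-\delta$
$$\sup_{t\ge1}R_t(i)\le2s^2\Big(\sqrt{\log K}+\sqrt{\log(1/\delta)}\Big)^2.\tag{12}$$
For fixed $d$, the ratio of $\mathcal R(T,K,\delta)$ to the right side of (12) tends to one when $T\to\infty$ and both $\log K$ and $\log(1/\delta)$ are $\omega(\log T)$ and $o(T)$.

The coefficient $2s^2$ of $\log K$ is the classical optimal constant for scalar observations in $[-s,s]$. It is unchanged when only the conditional second moment is bounded.

*Proof.* For non-negative integrable functions, put $\mathsf d(f,g)=\int(f\log(f/g)-f+g)$. Taylor's formula gives
$$\mathsf d(f,g)=\int_0^1(1-t)\int\frac{(f-g)^2}{tf+(1-t)g}\,dt;$$
see Nishiyama and Sason (2020) for related identities. Call $f$ *admissible* if $\int yy^{\top}f\preceq s^2I_d$. If $f$ and $g$ are admissible, the Cauchy–Schwarz inequality bounds the inner integral from below by $\|\int y(f-g)\|^2/s^2$. Hence
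$$\Big\|\int y(f-g)\Big\|^2\le2s^2\,\mathsf d(f,g).\tag{13}$$

The densities $p_u$ are admissible, but the $q_u$ need not be. We replace them by unnormalized functions that are. Fix $a,b>0$ and put $\beta=b/(a+b)$. By (11),
$$aI+bD\ge\inf_{(f_u),\,g\,\ge0}\mathbb E\big[a\,\mathsf d(f_U,g)+b\,\mathsf d(f_U,p_U)\big].\tag{14}$$

The infimum can be computed at each point $y$. For fixed $g$, the minimizer is $f_u=p_u^\beta g^{1-\beta}$, and the averaged integrand becomes $ag+b\,\mathbb Ep_U-(a+b)g^{1-\beta}\mathbb Ep_U^\beta$. This is minimal at $g=(\mathbb Ep_U^\beta)^{1/\beta}$. These minimizers satisfy $g\le\mathbb Ep_U$ and $f_u\le\beta p_u+(1-\beta)g$, so they are admissible.

Let $m_u=\int yp_u$. By (13), the triangle inequality and the Cauchy–Schwarz inequality,
$$\Big\|m_u-\int yg\Big\|^2\le2s^2\Big(\frac1a+\frac1b\Big)\big(a\,\mathsf d(f_u,g)+b\,\mathsf d(f_u,p_u)\big).$$
The choice $x=\mathbb Em_U$ gives $G\le\mathbb E\|m_U-\mathbb Em_U\|^2\le\mathbb E\|m_U-\int yg\|^2$. With (14), we obtain
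$$G\le2s^2(1/a+1/b)(aI+bD).$$
This proves that the condition on $(a,b)$ is sufficient. Optimizing over $a/b$ gives $\Phi\le s^2w$, and the same optimization in (4) gives (12).

For the lower bound, put $v=s^2/(1+w)$, $m'=\sqrt{2vr}$ and $m=m'+\sqrt{2vh}$. Then $m^2=vw$ and $v+m^2=s^2$. With a uniform sign $\theta$ and the first basis vector $e_1$, take
$$U=\theta me_1,\qquad P_\theta=\mathcal N(\theta me_1,vI_d),\qquad Q_\theta=\mathcal N(\theta m'e_1,vI_d).$$
This witness has $G=m^2$, $I\le m'^2/(2v)=r$ and $D=h$.

Letting $(r,h)\to0$ along the direction $(a^{-2},b^{-2})$ shows that the condition on $(a,b)$ is necessary. The last assertion follows from Theorem 6 with $\gamma=B/T$. ∎

This example also shows that stochastic mixability is not necessary for fast rates. That condition asks, for some $\eta>0$, for a prediction whose risk is at most the expected mix loss $-\eta^{-1}\mathbb E_P\log\sum_i\pi_ie^{-\eta\ell(u_i,y)}$. Take $d=s=1$, a centered $P$ with a polynomial right tail, advice $(0,1)$ and weights $(1-z,z)$. The expected mix loss is at most
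$$\mathbb E_Py^2-\mathbb E_P\big(2y-1-\eta^{-1}\log(1/z)\big)_+-\eta^{-1}\log(1-z).$$
For any $\eta$, this is smaller than $\min_xL(P,x)=\mathbb E_Py^2$ when $z$ is small enough.

### 5.4 Volatility prediction on any bounded range

Consider the forecasts $\mathcal N(0,1/x)$ under the logarithmic score, so that $\ell(x,y)=(xy^2-\log x)/2$ up to a constant. Let $\mathcal P$ be the family of laws with a density such that
$$\sigma_P^2:=\mathbb E_Py^2\in[1,\kappa],\qquad\mathbb E_Py^4\le m_4\,\sigma_P^4,$$
where $\kappa>1$ and $m_4\ge3$. Take $\mathcal K=[1/\kappa,1]$. The volatility results of Wintenberger (2021) require a ratio $\kappa<2$. Here $\kappa$ is arbitrary.

**Proposition 12.** We have $\Phi(r,h)\le m_4\kappa(\sqrt r+\sqrt h)^2$, so (12) holds with $m_4\kappa$ in place of $2s^2$. Conversely, every pair $(a,b)$ as in Corollary 8 satisfies $a\ge(\kappa-1)^2/(8\kappa)$.

Thus the optimal coefficient of $\log K$ grows linearly with the range.

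*Proof.* Let $\sigma_u^2=\int y^2p_u\ge1$. Choose $x=1/\mathbb E\sigma_U^2$. Since $\log''\ge-1$ on $[1,\infty)$,
$$G\le\frac12\log\frac{\mathbb E\sigma_U^2}{(\mathbb E\sigma_U)^2}+\log\mathbb E\sigma_U-\mathbb E\log\sigma_U\le\operatorname{Var}(\sigma_U).$$
The mixtures satisfy $\int y^4p_u\le m_4\kappa\sigma_u^2$. The Cauchy–Schwarz inequality gives
$$|\sigma_u^2-\sigma_{u'}^2|\le\sqrt{m_4\kappa}\,(\sigma_u+\sigma_{u'})\,\|\sqrt{p_u}-\sqrt{p_{u'}}\|_2.$$
A variance is half the mean squared distance between two independent copies. Therefore
$$\operatorname{Var}(\sigma_U)\le m_4\kappa\,\mathbb E\|\sqrt{p_U}-\sqrt{\bar q}\|_2^2\le m_4\kappa(\sqrt D+\sqrt I)^2,$$
where the last step uses (11) and $\|\sqrt f-\sqrt g\|_2^2\le KL(f,g)$.

For the converse, let $\xi$ be a uniform sign and $p=1/(\kappa+1)$. Let $V\in\{1,\kappa\}$ satisfy $\mathbb P(V=\kappa\mid\xi)=p+\xi z$. Take $\theta=(\xi,V)$, $P_\theta=Q_\theta=\mathcal N(0,V)$ and $U=1/\mathbb E[V\mid\xi]$. Then $D=0$ and $\mathbb EV=2\kappa/(\kappa+1)$. As $z\to0$,
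$$G\sim\frac{z^2(\kappa-1)^2}{4(\mathbb EV)^2},\qquad I\le I(\xi;V)\sim\frac{z^2}{2p(1-p)}.$$
The inequality $G\le aI$ gives the stated bound on $a$. ∎

## 6 Conclusion and future work

Under (A1) and (A2), the information profile determines the minimax stochastic regret at leading order when $K$ and $1/\delta$ are large. Its linear majorants are exactly the achievable fast-rate bounds. Both the online and the batch lower bounds come from the same hidden-expert experiment, which is why batch guarantees transfer to time series with their constants.

We have not determined the exact regret for fixed $K$ or fixed $\delta$, nor the exact constant when one event must cover all experts at once. It also remains to find efficient solutions of (1) with the optimal constants, starting with the setting of Theorem 11, and to adapt to an unknown family $\mathcal P$.

## A Measurability of TPA

Under (A1), $L^2(\mu)$ is separable, so $\mathcal Q$ is compact and metrizable for the weak topology. Each $F_{i,P}$ is jointly lower semicontinuous in $(\pi,u_1,\dots,u_K,x,q)$ for positive $\pi$. The solutions of (1) therefore form a correspondence with closed graph and non-empty values in the compact metric space $\mathcal K\times\mathcal Q$. Such a correspondence has a Borel selection (Kuratowski and Ryll-Nardzewski, 1965).

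To evaluate $q$ at a point, choose finite $\sigma$-algebras $\mathcal A_m$ that increase to the $\sigma$-algebra of $\mathcal Y$. The map $(q,y)\mapsto\mathbb E_\mu[q\mid\mathcal A_m](y)$ is jointly measurable. For each $q$, it converges $\mu$-almost everywhere to $q$.

TPA sets $\pi_{t+1}$ equal to this limit at $(q_t,y_t)$ when the limit exists and is a probability vector with positive entries. Otherwise it keeps $\pi_t$. By (A1) and (1), the second case has probability zero in every environment.
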